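# Flat or Sparse: When Coordinate-Symmetric Convex Losses Can Be Learned Privately with Bounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Flattening the loss landscape and sparsifying the model are two common ways to reduce the dimension cost of client-level differential privacy (DP). We show that one of the two properties is necessary in a broad convex setting. Consider a class of normalized, convex, Euclidean-Lipschitz client losses on $\mathbb R^d$ that is closed under averaging and under signed permutations of the coordinates. Suppose some $(\epsilon,\delta)$-DP algorithm with $n$ clients, $\epsilon\le1$, $\delta\ll1/n$ and output weights in $[-B,B]$ competes with the unit ball in empirical loss, to a small constant accuracy. Then, for $\Lambda=\tilde O(B(1+n\epsilon)^2)$, either every loss in the class tolerates random $\pm1/\Lambda$ perturbations of all weights, or every loss has a near-optimal point of $\ell_1$ norm at most $\Lambda$. In either case an efficient variant of DP-FedAvg needs only $\tilde O(\Lambda/\epsilon)$ clients. The bound on $\Lambda$ is tight in $n$ and $B$ up to logarithms. We also prove a dichotomy for individual landscapes. If the output must lie in the unit ball, sparsity alone determines the number of clients, up to logarithms and a constant factor in the accuracy.

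## 1. Introduction

Client-level DP in federated learning (FL) is usually obtained by clipping each update and adding Gaussian noise to the sum [2]. The noise enters all $d$ coordinates. In the worst case every private algorithm needs $\Omega(\sqrt d)$ clients, even for convex losses [6, 11]. A model with more parameters than the square of the number of clients can therefore be trained only if the problem has additional structure.

Shi et al. [1] proposed flatness as that structure. Their method, DP-FedSAM, runs Sharpness Aware Minimization (SAM) [5] on each client so that the model tolerates noise. Earlier methods relied on sparsification [3, 4], and the best accuracies in [1] come from combining the two.

**Motivation.** Theory confirms that suitable forms of flatness [7–10] and of sparsity [12] each remove the polynomial dependence on $d$. These results are sufficient conditions. They leave open whether a better optimizer could succeed on a landscape with neither property. We ask: *does private learning with few clients force the landscape to be flat or sparse?*

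The question needs a symmetry assumption, since an algorithm can have any one answer built in. Rotational symmetry would exclude sparsification from the start. We assume only symmetry under permuting coordinates and flipping their signs. SGD, SAM, Adam, coordinate-wise clipping, random masks and top-$k$ selection all respect this symmetry. We answer the question affirmatively for convex Lipschitz losses and bounded weights.

**Contribution.** All results concern empirical loss. Here $\tilde O$ hides logarithms and powers of the inverse accuracy.

**(i)** If a symmetric class can be learned by *any* $(\epsilon,\delta)$-DP algorithm with bounded weights and $\delta\ll1/n$, then all its losses are flat or all have sparse near-optimal points (Theorem 4). A corresponding dichotomy holds for a single landscape (Theorem 3).

**(ii)** The main tool is a structure theorem for bounded random vectors that are close in relative entropy to a symmetric law (Theorem 2). For convex Lipschitz functions, such a vector is, up to a controlled error, no better than its mean plus independent sign noise.

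**(iii)** One variant of DP-FedAvg exploits both alternatives (Theorem 1). On these classes it matches any bounded-weight private algorithm, up to a constant factor in accuracy, with $\tilde O(B(1+n\epsilon)^2/\epsilon)$ clients.

**(iv)** The square and the factor $B$ in the dichotomy are both necessary (Theorem 6). For outputs in the unit ball we obtain a characterization without the square (Theorem 5).

## 2. Related work

**Flatness and dimension-free privacy.** Dimension-free upper bounds are known for generalized linear models [7, 8], for restricted Lipschitz losses [9, 11], and for bounded Hessian trace [10]. Each condition limits how much random weight noise can raise the loss. The convergence bound in [1] retains a noise term proportional to $d$.

**Sparsity and geometry.** Talwar, Thakurta and Zhang [12] bound the error of private optimization using the Gaussian width of the constraint set. Their work already gives the sufficiency of a small $\ell_1$ norm. Błasiok et al. [13] give geometric characterizations for linear query release. Recent lower bounds concern mean estimation with unknown covariance [14] and selection from noisy sums [15].

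The closest works are [1, 9, 10, 12], which show that particular structures help. We have not found in the literature a converse showing that flatness and sparsity exhaust the possibilities.

Several of our tools are borrowed. The sequential coupling is Marton's [20]. The passage from approximate DP to information combines a crude form of the max-information bound of [17] with hypercontractivity; related data-processing arguments appear in [18, 19]. The server rule uses Gaussian smoothing and random playout from online learning [24, 25]. Our complexity measure interpolates between $\ell_1$ and $\ell_2$ much as the hyperbolic entropy of [26] does.

## 3. Preliminary

We write $\|\cdot\|$ for the Euclidean norm, $L=\ln(4d)$ and $\mathcal B=[-B,B]^d$. The letter $C$ denotes absolute constants.

### 3.1 Federated Learning

A *federation* is a list of client losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$, with global loss $F=\frac1n\sum_if_i$. The benchmark is
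$$F^*=\min_{\|w\|\le1}F(w).$$
An algorithm is *$\alpha$-accurate* on the federation if its output $W$ satisfies $\mathbb EF(W)\le F^*+\alpha$. The output may lie outside the unit ball, as in [8–10].

Let $\mathcal G$ be the group of signed permutation matrices. A *relabeling* of $f$ is a function $f\circ g^{-1}$ with $g\in\mathcal G$. An algorithm is *equivariant* if relabeling every client by the same $g$ changes the law of its output from that of $W$ to that of $gW$.

### 3.2 Differential Privacy

Two federations are adjacent if one client's loss is replaced.

**Definition 1.** An algorithm is *$(\epsilon,\delta)$-DP* if its output laws on adjacent federations satisfy $P(O)\le e^\epsilon P'(O)+\delta$ for all events $O$. It is *$\mu$-private* if their Rényi divergence of every order $\lambda>1$ is at most $\lambda\mu^2/2$.

The second notion is concentrated DP, and we use the following facts from [16].

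- Adding $N(0,s^2I)$ to a statistic of sensitivity $\Delta$ is $(\Delta/s)$-private.
- The values of $\mu^2$ add under adaptive composition.
- Replacing all $n$ clients changes the output law by at most $n^2\mu^2/2$ in KL divergence.
- For $\epsilon\le1$ and $\delta\le1/2$, the choice $\mu=\epsilon/\sqrt{8\ln(1/\delta)}$ gives $(\epsilon,\delta)$-DP.

## 4. Methodology

Let $\xi$ be uniform on $\{\pm1\}^d$. For $\sigma\ge0$ define
$$F_\sigma(w)=\mathbb EF(w+\sigma\xi),\qquad h_\sigma(x)=\frac{x^2}{\sigma+|x|},\qquad H_\sigma(w)=\sum_jh_\sigma(w_j),$$
with $h_0(x)=|x|$. Thus $H_0(w)=\|w\|_1$ measures sparsity. On the other hand, $H_\sigma(w)\le\|w\|^2/\sigma$ is small when a large perturbation $\sigma$ is tolerable.

**Definition 2.** The *flat-or-sparse index* of a class $\mathcal F$ is
$$\Lambda_\alpha(\mathcal F)=\inf_{0\le\sigma\le1}\ \sup_{F\in\mathcal F}\ \inf\{H_\sigma(w):w\in\mathcal B,\ F_\sigma(w)\le F^*+\alpha\}.$$

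A small $\ell_1$ norm gives sparsity in the usual sense: keeping the $k$ largest entries of $w$ moves it by at most $\|w\|_1/\sqrt k$.

In our algorithm, clients send clipped noisy gradients as in one-step DP-FedAvg. The server accumulates them and applies a coordinate-wise map. Put $b=\sigma/2$, $\tau=\sqrt{2\ln(e+dB)}$ and
$$\phi(s)=\begin{cases}b\,\operatorname{sign}(s),&|s|\le\tau,\\ B\,\operatorname{sign}(s),&|s|>\tau.\end{cases}$$
A coordinate that stands out from the noise may become large. All other coordinates stay at a size that the landscape tolerates.

> **Algorithm 1.** *Input:* $\mu>0$, $B>0$ and $\sigma\in[0,B]$.
>
> Set $T=\lceil Bn^2\mu^2\rceil$, $\eta=n\mu/(3T)$ and $s^0=0$. For $t=0,\dots,T-1$:
>
> 1. The server broadcasts $w^t$, where $w^t_j=\mathbb E\,\phi\big(s^t_j+\sqrt{1-t/(2T)}\,Z\big)$ and $Z\sim N(0,1)$.
> 2. Client $i$ takes a subgradient $v^t_i\in\partial f_i(w^t)$, clips it to norm $1$, and sends $\Delta^t_i=-\eta v^t_i+N(0,\frac n{2T}I)$.
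> 3. The server sets $s^{t+1}=s^t+\frac1n\sum_i\Delta^t_i$.
>
> *Output:* $\hat w=\frac1T\sum_tw^t\in\mathcal B$.

Step 1 has a closed form in terms of the Gaussian distribution function.

## 5. Theoretical Analysis

All proofs are in Appendix A. We use the following assumptions.

**Assumption 1** (Convexity). Losses are convex and $1$-Lipschitz in the Euclidean norm.

**Assumption 2** (Normalization). Losses satisfy $f\ge0$ and $f(0)\le1$.

**Assumption 3** (Symmetry). The class $\mathcal F$ is closed under relabeling and under convex combinations.

**Assumption 4** (Parameters). $B\ge1$, $0<\alpha\le1/2$, $0<\epsilon\le1$ and $0<\delta\le\alpha/(100n)$.

Closure under convex combinations reflects that a client's loss is an average over its local examples. An algorithm is *$\alpha$-accurate on $\mathcal F$* if it is $\alpha$-accurate on every federation in $\mathcal F^n$.

### 5.1 Privacy and Convergence Analysis

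**Theorem 1.** The sequence $(s^t)$ in Algorithm 1, and hence the output, is $\mu$-private. Under Assumption 1, for every $w\in\mathcal B$,
$$\mathbb EF(\hat w)\le F_\sigma(w)+\frac{40\,\tau H_\sigma(w)+4}{n\mu}.$$

**Remark 1.** Flatness is needed only for the global loss and only at the comparison point. No smoothness or similarity between clients is assumed.

### 5.2 Landscape Analysis

Say that a random vector $X$ *costs at most $K$* if $\mathrm{KL}(\mathrm{Law}(X)\,\|\,P)\le K$ for some $\mathcal G$-invariant law $P$.

**Theorem 2** (Structure). There is an absolute constant $C_0\ge1$ with the following property. Let $B>0$ and $K\ge1$, and let $X\in\mathcal B$ cost at most $K$. Put $\bar w=\mathbb EX$ and $m=\mathbb E\|X\|_1/d$. Then
$$H_m(\bar w)\le C_0BKL,$$
and every convex $1$-Lipschitz $F$ satisfies
$$F_m(\bar w)\le\mathbb EF(X)+C_0L\sqrt{mBK}.$$

Privacy bounds the cost, which gives a dichotomy for each landscape.

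**Theorem 3** (One landscape). Under Assumptions 1, 2 and 4, let $F$ be a loss and let $\mathcal A$ be an algorithm on $n$ clients with outputs in $\mathcal B$. Suppose one of the following holds.

- **(a)** $\mathcal A$ is equivariant and $\mu$-private on all federations, and is $\alpha$-accurate on one federation with global loss $F$. Put $K=1+n^2\mu^2$.
- **(b)** $\mathcal A$ is $(\epsilon,\delta)$-DP and is $\alpha$-accurate whenever each client holds some relabeling of $F$. Put $K=2^{15}(1+n\epsilon)^2L^2/\alpha^4$.

Let $\Lambda_0=2C_0^2BKL^2/\alpha^2$. Then some $w\in\mathcal B$ satisfies one of the following.

- *Sparse:* $\|w\|_1\le\Lambda_0$ and $F(w)\le F^*+4\alpha$.
- *Flat:* $F_{1/\Lambda_0}(w)\le F^*+4\alpha$ and $H_{1/\Lambda_0}(w)\le3\Lambda_0$.

**Remark 2.** Case (a) assumes no symmetry of the data. By Theorem 1, one of the choices $\sigma\in\{0,1/\Lambda_0\}$ makes Algorithm 1 $5\alpha$-accurate on every federation with global loss $F$ and at least $C\tau\Lambda_0/(\alpha\mu)$ clients.

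### 5.3 Client Complexity Analysis

For a class, the same alternative holds for all members. The algorithm below need not be equivariant, federated or efficient.

**Theorem 4** (Main theorem). Under Assumptions 1–4, suppose an $(\epsilon,\delta)$-DP algorithm on $n$ clients with outputs in $\mathcal B$ is $\alpha$-accurate on $\mathcal F$. Put
$$\Lambda=CB(1+n\epsilon)^2L^4/\alpha^8 .$$
Then at least one of the following holds.

- *Sparse:* every $F\in\mathcal F$ has a point $w\in\mathcal B$ with $\|w\|_1\le\Lambda$ and $F(w)\le F^*+11\alpha$.
- *Flat:* every $F\in\mathcal F$ satisfies $F_{1/\Lambda}(w)\le F(w)+\alpha$ for all $\|w\|\le1$.

In particular, $\Lambda_{11\alpha}(\mathcal F)\le\Lambda$. Conversely, Algorithm 1 with suitable $\sigma$ and $\mu$ is $(\epsilon,\delta)$-DP and $\alpha$-accurate on $\mathcal F$ whenever
$$n\ge C\,\big(1+\Lambda_{\alpha/2}(\mathcal F)\big)\,\frac{\tau\sqrt{\ln(1/\delta)}}{\alpha\epsilon}.$$

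**Remark 3.** Fix $B$ and $\epsilon$, and let $d$ grow. A sequence of such classes is learnable to every fixed accuracy with $\operatorname{polylog}(d)$ clients if and only if its index is $\operatorname{polylog}(d)$ at every fixed accuracy. Moreover, each client's own messages in Algorithm 1 are $\mu\sqrt n$-private. The same classes are therefore learnable with $\operatorname{polylog}(d)$ clients without a trusted aggregator.

If the output must stay in the unit ball, only the sparse alternative remains. Define
$$S_\alpha(\mathcal F)=\sup_{F\in\mathcal F}\min\{\|w\|_1:\|w\|\le1,\ F(w)\le F^*+\alpha\}.$$

**Theorem 5** (Outputs in the unit ball). Under Assumptions 1–4, an $(\epsilon,\delta)$-DP algorithm with outputs in the unit ball can be $\alpha$-accurate on $\mathcal F$ only if
$$1+n\epsilon\ge\frac{\alpha^4S_{4\alpha}(\mathcal F)}{CL^2}.$$
Such an algorithm exists if $n\epsilon\ge C(1+S_{\alpha/2}(\mathcal F))\sqrt{L\ln(1/\delta)}/\alpha$.

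## 6. Examples and Tightness

Let $a$ range over $\{\pm d^{-1/2}\}^d$. Cauchy–Schwarz gives
$$H_\sigma(w)\ge\frac{\|w\|_1^2}{d\sigma+\|w\|_1},\tag{1}$$
and the right side increases with $\|w\|_1$.

**Both alternatives occur.** The loss $\|w-e_1\|$ has a sparse minimizer, but $F_\sigma\ge\sigma\sqrt d$ everywhere. The hinge loss $(1-\langle a,w\rangle)_+$ satisfies $F_\sigma\le F+\sigma$, but every point with loss at most $1/2$ has $\ell_1$ norm at least $\sqrt d/2$.

**A large SAM radius is not enough.** The loss $F(w)=(\|w-a\|-\frac12)_+$ vanishes on a ball of radius $1/2$, so its SAM objective at that radius has minimum zero. However, $F_\sigma(w)\le1/4$ forces $\sigma\sqrt d\le3/4$ and $\|w-a\|\le3/4$. Hence $\|w\|_1\ge\sqrt d/4$, and (1) gives $H_\sigma(w)\ge\sqrt d/16$. By Theorem 4, for fixed $B$, a symmetric class containing $F$ needs a number of clients polynomial in $d$.

**The dependence on $n$ and $B$ is tight.** Training on a random mask of coordinates, an idea used in [3], attains the bound of Theorem 4.

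**Theorem 6.** For all integers $N\ge2$ and $B\ge1$, there is a class in dimension $d=N^6B^2$ that satisfies Assumptions 1–3 and has $\Lambda_{1/4}(\mathcal F)\ge BN^2/8$. On this class, a $\mu$-private algorithm with outputs in $\mathcal B$ has accuracy $3/N+CN\sqrt{\ln N}/(n\mu)$.

Thus $\tilde O(N)$ clients can suffice although the index is of order at least $BN^2$. Taking $B$ large shows that the dichotomy is false without a bound on the weights.

## 7. Conclusion

For coordinate-symmetric convex Lipschitz classes and bounded weights, private learning with polylogarithmically many clients is possible exactly when the landscapes are flat or have sparse near-optimal points. This gives a converse, in the convex setting, to the design principle behind DP-FedSAM and its sparsified variant. The relevant flatness is tolerance to random perturbations of all weights. Our proofs use convexity throughout and make no claim about deep networks. We have not optimized the powers of $1/\alpha$ and $\ln d$.

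## Appendix A. Main Proof

### A.1 Preliminary Lemmas

We use three classical inequalities.

- **Convex concentration** [21]. If $\psi$ is convex and $1$-Lipschitz, then $\mathbb Ee^{\lambda(\psi(\xi)-\mathbb E\psi(\xi))}\le e^{C\lambda^2}$ for all real $\lambda$.
- **Bernstein's inequality without replacement** (via [22, Theorem 4]). Let $M$ be the average of $r$ draws without replacement from numbers in $[0,B]$ with mean $m$. Their variance is at most $Bm$, so $\Pr(|M-m|\ge s)\le2e^{-rh_m(s)/(2B)}$.
- **Hypercontractivity** [23]. If $U,V$ are standard Gaussian vectors with coordinate-wise correlation $\varrho\in[0,1]$, and $\psi_1,\psi_2\ge0$, then $\mathbb E\psi_1(U)\psi_2(V)\le\|\psi_1\|_{1+\varrho}\|\psi_2\|_{1+\varrho}$.

The function $h_\sigma(x)$ increases in $|x|$. It is the perspective of the convex function $h_1$, so it is jointly convex and $1$-homogeneous in $(x,\sigma)$. It also satisfies
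$$h_\sigma(x+y)\le2h_\sigma(x)+2h_\sigma(y),\qquad\min\{x^2/\sigma,|x|\}\le2h_\sigma(x).$$
Consequently, if $u$ is obtained from $w$ by zeroing the entries of magnitude at most $\sigma$, then
$$\|u\|_1\le2H_\sigma(w),\qquad\|w-u\|^2\le2\sigma H_\sigma(w).\tag{2}$$

For convex $F$, the function $F_\sigma(w)$ is jointly convex in $(w,\sigma)$ and nondecreasing in $\sigma\ge0$. If $V$ has independent centered coordinates with $|V_j|\le\sigma$, then applying convexity one coordinate at a time gives
$$\mathbb EF(w+V)\le F_\sigma(w).\tag{3}$$

For $x$ with distinct nonzero magnitudes, define $g(x)\in\mathcal G$ by $(g(x)w)_j=\operatorname{sign}(x_j)\,w_{r(j)}$, where $|x_j|$ is the $r(j)$-th largest magnitude.

**Lemma 1** (Sorting is stable). Let $w_1\ge\dots\ge w_d\ge0$ with $\|w\|\le1$. For independent $u,z\sim N(0,I_d)$ and $\theta>0$,
$$\mathbb E\|g(u+\theta z)w-g(u)w\|^2\le32\theta L.$$

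*Proof.* Put $x=u+\theta z$ and $\Delta=\theta\|z\|_\infty$. Let $\mathbf 1_r$ be the indicator vector of the first $r$ coordinates. Let $T_j$ be the $r$-th largest of $(|u_i|)_{i\ne j}$, with $T_j=0$ if $r=d$.

Coordinate $j$ is among the top $r$ of $u$ exactly when $|u_j|>T_j$. If $|u_j|>T_j+2\Delta$, it is also among the top $r$ of $x$, with the same sign. The Gaussian density at $T\ge0$ is at most $T+1$ times the tail beyond $T$. Conditioning on $z$ and $(u_i)_{i\ne j}$ therefore gives
$$\Pr(T_j<|u_j|\le T_j+2\Delta)\le\mathbb E\big[2\Delta(T_j+1)\mathbf 1\{|u_j|>T_j\}\big].$$
Since $\mathbb E\|u\|_\infty\le\sqrt{2L}$, the sum over $j$ is at most $2r\,\mathbb E\Delta\cdot\mathbb E(\|u\|_\infty+1)\le8r\theta L$. Thus
$$\mathbb E\|g(x)\mathbf 1_r-g(u)\mathbf 1_r\|_1\le16r\theta L.$$

Write $(w_j^2)_j=\sum_rc_r\mathbf 1_r$, where $c_r\ge0$ and $\sum_rrc_r\le1$. The scalar inequality $(s-t)^2\le2\big|s|s|-t|t|\big|$ gives
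$$\|g(x)w-g(u)w\|^2\le2\sum_rc_r\|g(x)\mathbf 1_r-g(u)\mathbf 1_r\|_1 .$$
Take expectations. ∎

**Lemma 2** (Privacy bounds the cost). In case (b) of Theorem 3, there is a random vector $X\in\mathcal B$ that costs at most $K$ and satisfies $\mathbb EF(X)\le F^*+3\alpha$. If the algorithm's outputs lie in the unit ball, so does $X$.

*Proof.* After relabeling $F$, assume its minimizer $w^*$ over the unit ball is nonnegative and sorted in decreasing order.

*The federation.* Split the clients into $k=\lceil n\epsilon\rceil$ groups of sizes $n_i\le2/\epsilon$. Put $\theta=\alpha^2/(32L)$. Draw independent standard Gaussian vectors $u,z_1,\dots,z_k$, and set $x_i=u+\theta z_i$. Every client in group $i$ receives $F\circ g(x_i)^{-1}$.

Let $W$ be the output. Let $I$ be independent of everything, with $\Pr(I=i)=n_i/n$, and put $Y=g(x_I)^{-1}W$. Accuracy against the point $g(u)w^*$, together with Lemma 1, gives
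$$\mathbb EF(Y)\le F^*+2\alpha.\tag{4}$$

*A good event.* Let $p_i$ be the density of $W$ given $(u,x_1,\dots,x_i)$, taken with respect to the marginal law of $W$. These densities exist because only finitely many federations occur, each with positive probability. Note that $p_k$ does not depend on $u$.

Replacing group $i$ is $(2,\delta_i)$-DP with $\delta_i=e^2n_i\delta$. The $x_i$ are independent given $u$, so the corresponding conditional laws satisfy
$$P_i(O)\le e^2P_{i-1}(O)+\delta_i.$$
For $O=\{p_i>2e^2p_{i-1}\}$ this gives $P_i(O)\le2\delta_i$. Hence the event
$$\mathcal E=\{p_k(W)\le e^{3k}p_0(W)\}$$
fails with probability at most $2e^2n\delta\le0.15\alpha$.

*Hypercontractivity.* The vector $u$ depends on $x=(x_1,\dots,x_k)$ only through the mean $\bar x$, with correlation $\varrho=(1+\theta^2/k)^{-1/2}$. Put $s=1/(1+\varrho)$. For almost every fixed output value $y$ we have $\mathbb Ep_k(y)=\mathbb Ep_0(y)=1$. Conditioning on $\bar x$, and applying Jensen's inequality and then hypercontractivity, gives
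$$\mathbb E[p_k(y)^sp_0(y)^s]\le1.$$
Put $\gamma=2s-1$, so that $\gamma\ge(1-\varrho^2)/4\ge\theta^2/(8k)$. On $\mathcal E$ we have $p_k^{1+\gamma}\le e^{3k}p_k^sp_0^s$. Integrating over $y$ gives
$$\mathbb E[p_k(W)^\gamma\mathbf 1_{\mathcal E}]\le e^{3k}.$$

Conditioned on $\mathcal E$, the pair $(x,W)$ has density at most $2p_k$ with respect to the product of its original marginals. By Jensen's inequality, its KL divergence from that product is at most
$$\ln2+\gamma^{-1}(3k+\ln2)\le32k^2/\theta^2\le K.$$
Under the product law, $g(x_I)$ is uniform on $\mathcal G$ and independent of $W$, so $Y$ has an invariant law.

Let $X$ have the law of $Y$ given $\mathcal E$. By data processing, $X$ costs at most $K$. Since $F\ge0$ and $F^*\le1$, (4) gives
$$\mathbb EF(X)\le\frac{F^*+2\alpha}{1-0.15\alpha}\le F^*+3\alpha.\qquad∎$$

**Lemma 3** (Comparing with a noise-dependent point). Let $\mathcal W$ be compact and convex, and let $R$ be continuous on $\mathcal W$. With $Z\sim N(0,I_d)$, define
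$$\Phi(s)=\max_{w\in\mathcal W}\{\langle w,s\rangle-R(w)\},\qquad\Psi_t(s)=\mathbb E\Phi\big(s+\sqrt{1-t/(2T)}\,Z\big).$$
Suppose each $\Psi_t$ is $2\beta$-smooth. Under Assumption 1, run Algorithm 1 with $w^t=\nabla\Psi_t(s^t)\in\mathcal W$. Then every $\mathcal W$-valued function $\zeta$ of a standard Gaussian vector $E$ satisfies
$$\mathbb EF(\hat w)\le\mathbb EF(\zeta)+\frac{\mathbb E[\Phi(E)+R(\zeta)-\langle\zeta,E\rangle]}{\eta T}+\beta\eta .$$

*Proof.* Write $s^{t+1}=s^t-\eta v^t+z^t$. Here $v^t\in\partial F(w^t)$ has norm at most $1$, and $z^t\sim N(0,I/(2T))$ is fresh noise. Averaging over $z^t$ and using smoothness,
$$\mathbb E\Psi_{t+1}(s^{t+1})=\mathbb E\Psi_t(s^t-\eta v^t)\le\mathbb E\Psi_t(s^t)-\eta\,\mathbb E\langle v^t,w^t\rangle+\beta\eta^2.$$
Realize $E$ as $\sum_tz^t+Z/\sqrt2$ with $Z$ independent. Then $\Psi_0(0)=\mathbb E\Phi(E)$, and
$$\mathbb E\Psi_T(s^T)=\mathbb E\Phi\Big(E-\eta\sum_tv^t\Big)\ge\mathbb E\Big[\Big\langle\zeta,E-\eta\sum_tv^t\Big\rangle-R(\zeta)\Big].$$
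Summing over $t$ gives
$$\eta\sum_t\mathbb E\langle v^t,w^t-\zeta\rangle\le\mathbb E[\Phi(E)+R(\zeta)-\langle\zeta,E\rangle]+\beta\eta^2T.$$
The inequality $F(w^t)-F(\zeta)\le\langle v^t,w^t-\zeta\rangle$ holds pointwise, so the dependence of $\zeta$ on the noise is harmless. Convexity of $F$ finishes the proof. ∎

To check smoothness, note that the Hessian of $\mathbb E\Phi(s+\sqrt rZ)$ is $r^{-1/2}\mathbb E[\nabla\Phi(s+\sqrt rZ)Z^\top]$. If $\Phi$ is $\beta$-Lipschitz and $r\ge1/2$, its operator norm is at most $\sqrt2\beta$. The same bound holds if $\Phi$ is a sum of $\beta$-Lipschitz functions of separate coordinates.

### A.2 Proof of Privacy and Convergence Analysis

*Proof of Theorem 1.* Each aggregate has sensitivity $2\eta/n$ and noise variance $1/(2T)$. The squared privacy parameters sum to $8\eta^2T^2/n^2\le\mu^2$. For one client's own messages the sum is $n$ times larger, as used in Remark 3.

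For accuracy, apply Lemma 3 with $\mathcal W=\mathcal B$ and $R(w)=\tau\sum_j(|w_j|-b)_+$. Then
$$\Phi(s)=\sum_j\big[b|s_j|+(B-b)(|s_j|-\tau)_+\big].$$
Its partial derivatives are $\phi(s_j)$, so the lemma describes Algorithm 1, with $\beta=B$. The threshold terms contribute at most $dBe^{-\tau^2/2}\le1$ to $\mathbb E\Phi(E)$. It remains to choose $\zeta$ and bound
$$\Gamma_j=\mathbb E\big[b|E_j|+\tau(|\zeta_j|-b)_+-\zeta_jE_j\big].$$

If $|w_j|\ge b/2$, take $\zeta_j=w_j$. Then $\Gamma_j\le(2+\tau)|w_j|\le5(2+\tau)h_\sigma(w_j)$.

If $|w_j|<b/2$, take $\zeta_j=b\operatorname{sign}(E_j+c_j)$, with $c_j$ chosen so that $\mathbb E\zeta_j=w_j$. Then $\Pr(|E_j|<|c_j|)=|w_j|/b<1/2$, which implies $|c_j|\le2|w_j|/b$. The signs of $\zeta_j$ and $E_j$ differ only when $E_j$ lies between $0$ and $-c_j$. Hence
$$\Gamma_j\le bc_j^2/\sqrt{2\pi}\le4h_\sigma(w_j).$$

Since $\tau\ge\sqrt2$, both cases give $\Gamma_j\le13\tau h_\sigma(w_j)$. The coordinates of $\zeta-w$ are independent, centered and bounded by $\sigma$, so (3) gives $\mathbb EF(\zeta)\le F_\sigma(w)$. Finally, $\eta T=n\mu/3$ and $B\eta\le1/(3n\mu)$. ∎

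### A.3 Proof of Landscape Analysis

*Proof of Theorem 2.*

**Step 1: reduction to one orbit.** Given its $\mathcal G$-orbit $o$, a vector with an invariant law is uniform on $o$. Let $K_o$ be $1$ plus the KL divergence of $\mathrm{Law}(X\mid o)$ from that uniform law. The chain rule gives $\mathbb EK_o\le2K$.

Suppose the theorem holds on each orbit, with parameters $\bar w_o,m_o,K_o$. We have $\bar w=\mathbb E\bar w_o$ and $m=\mathbb Em_o$. Joint convexity of $H_\sigma(w)$ and of $F_\sigma(w)$, together with $\mathbb E\sqrt{m_oK_o}\le\sqrt{2mK}$, then gives the general case.

We may therefore assume that $X\sim Q$ lies on one orbit, with uniform law $U$, and that $\mathrm{KL}(Q\|U)\le K$. Now $\|X\|_1=dm$ always. The case $m=0$ is trivial, so let $m>0$.

**Step 2: extracting independent signs.** Let $q_j$ and $\nu_j$ be the conditional laws of coordinate $j$ given $X_{<j}$, under $Q$ and $U$ respectively. Put $\kappa_j=\mathrm{KL}(q_j\|\nu_j)$, so that $\sum_j\mathbb E\kappa_j\le K$. The law $\nu_j$ picks an unused magnitude uniformly and gives it a fair sign. Its mean magnitude is
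$$m_j=\frac1{d-j+1}\sum_{i\ge j}|X_i|,$$
which is determined by $X_{<j}$.

For $j=1,\dots,d$ in order, draw $(X_j,Y_j)$ from a maximal coupling of $(q_j,\nu_j)$. Put $\xi_j=\operatorname{sign}(Y_j)$, using a fresh fair coin if $Y_j=0$. Let $\mathcal H_j$ be the history through step $j$.

Given $\mathcal H_{j-1}$, the sign $\xi_j$ is fair and independent of $|Y_j|$. Therefore $X\sim Q$, the vector $\xi$ is uniform, and $\xi_{>j}$ is independent of $\mathcal H_j$. Maximality of the coupling gives
$$\mathbb E\big[|X_j-Y_j|\,\big|\,\mathcal H_{j-1}\big]\le\Delta_j:=\sum_x|x|\,|q_j(x)-\nu_j(x)|.$$
By Cauchy–Schwarz and the bound $\sum_x(\sqrt{q_j}-\sqrt{\nu_j})^2\le\kappa_j$,
$$\Delta_j^2\le2\kappa_j\sum_xx^2\big(q_j(x)+\nu_j(x)\big)\le2B\kappa_j(2m_j+\Delta_j).\tag{5}$$

Define $D'_j=\mathbb E[X_j\mid\mathcal H_{j-1},\xi_j]-m\xi_j$ and $e_j=|m_j-m|$. Each value of $\xi_j$ has probability $1/2$, so $|D'_j|\le e_j+2\Delta_j$. Using $m+e_j\ge m_j$ and (5),
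$$h_m(D'_j)\le\frac{2e_j^2+8\Delta_j^2}{m+e_j+2\Delta_j}\le2h_m(e_j)+32B\kappa_j.\tag{6}$$

Put $r=d-j+1$ and $V=rh_m(e_j)/(4B)$. Bernstein's inequality gives $U(V\ge v)\le2e^{-2v}$, so $\mathbb E_Ue^V\le3$. The variational formula for relative entropy then gives $\mathbb E_QV\le K+\ln3\le3K$. Summing (6), and using $\sum_{r\le d}1/r\le L$,
$$\sum_j\mathbb Eh_m(D'_j)\le24BKL+32BK\le A:=56BKL.$$

Let $D=\mathbb E[X\mid\xi]-m\xi$. Since $\xi_{>j}$ is independent of $\mathcal H_j$, we have $D_j=\mathbb E[D'_j\mid\xi]$. Jensen's inequality yields
$$\mathbb EH_m(D)\le A,\qquad\mathbb EF(D+m\xi)\le\mathbb EF(X).\tag{7}$$
Also $\mathbb ED=\bar w$, so $H_m(\bar w)\le A$. This is the first claim.

**Step 3: decoupling $D$ from the signs.** Round each coordinate of $D$ toward zero to a multiple of $m$, and call the result $\hat D$. Coordinate-wise,
$$|\hat D_j|\le2h_m(D_j),\qquad|D_j-\hat D_j|^2\le2mh_m(D_j).$$
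Hence $\mathbb E\|\hat D\|_1\le2A$ and $\mathbb E\|D-\hat D\|\le\sqrt{2mA}$.

At most $(2d)^k$ points $u\in m\mathbb Z^d$ have $\|u\|_1=km$. So the weights $\pi(u)=\frac12(4d)^{-\|u\|_1/m}$ sum to at most $1$. Put $G_u=F_m(u)-F(u+m\xi)$. By convex concentration, for $\lambda>0$,
$$\mathbb E\big[\pi(\hat D)e^{\lambda G_{\hat D}}\big]\le\sum_u\pi(u)\,\mathbb Ee^{\lambda G_u}\le e^{C\lambda^2m^2}.$$
Jensen's inequality and $m\le B\le A$ give
$$\lambda\,\mathbb EG_{\hat D}\le C\lambda^2m^2+\ln2+2AL/m\le C\lambda^2m^2+3AL/m.$$
Optimizing over $\lambda$ gives $\mathbb EG_{\hat D}\le C\sqrt{mAL}$. Finally, by convexity and the Lipschitz property,
$$F_m(\bar w)\le\mathbb EF_m(D)\le\mathbb EF(D+m\xi)+\mathbb EG_{\hat D}+2\sqrt{2mA}.$$
Together with (7), this proves the second claim. ∎

*Proof of Theorem 3.* In case (a), let $X$ be the output on the given federation. By equivariance, the output on the federation of zero losses has an invariant law. Replacing all clients shows that $X$ costs at most $K$. In case (b), take $X$ from Lemma 2. In both cases $\mathbb EF(X)\le F^*+3\alpha$.

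Put $\sigma_0=1/\Lambda_0$. Theorem 2 gives $H_m(\bar w)\le\alpha^2\Lambda_0/2$.

If $m\le\sigma_0$, then (2) gives a point $u\in\mathcal B$ with
$$\|u\|_1\le\Lambda_0,\qquad\|u-\mathbb EX\|\le\alpha.\tag{8}$$
By Jensen's inequality, $F(u)\le F^*+4\alpha$. This is the sparse alternative.

If $m>\sigma_0$, put $t=\sigma_0/m$ and $w=(1-t)w^*+t\bar w\in\mathcal B$, where $w^*$ attains $F^*$. Since $t\sqrt m\le\sqrt{\sigma_0}$, Theorem 2 gives
$$F_{\sigma_0}(w)\le(1-t)F^*+tF_m(\bar w)\le F^*+3\alpha+C_0L\sqrt{\sigma_0BK}\le F^*+4\alpha.$$
Moreover, $H_{\sigma_0}(w)\le2/\sigma_0+2tH_m(\bar w)\le3\Lambda_0$. This is the flat alternative. ∎

### A.4 Proof of Client Complexity Analysis

*Proof of Theorem 4.* Take $K$ and $\Lambda_0$ from Theorem 3(b), and put $\Lambda=4\Lambda_0/\alpha^2$. Suppose the sparse alternative fails for some $J\in\mathcal F$. We show that every $f\in\mathcal F$ is flat.

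Let $\bar f$ be the average of all relabelings of $f$, and put $F=(1-\alpha)J+\alpha\bar f\in\mathcal F$. Since $\bar f\le2$ on the unit ball, $F^*\le(1-\alpha)J^*+2\alpha$. Apply Lemma 2 to $F$. Nonnegativity of $J$ and $\bar f$, together with $F^*\le1$, gives
$$\mathbb EJ(X)\le J^*+10\alpha,\qquad\mathbb E\bar f(X)\le3/\alpha.$$

Let $m=\mathbb E\|X\|_1/d$. If $m\le1/\Lambda_0$, the point $u$ in (8) would satisfy $J(u)\le J^*+11\alpha$, contrary to the choice of $J$. So $m>1/\Lambda_0$.

A uniform signed permutation of $x$ is a uniform permutation of its magnitudes, multiplied by independent signs. Jensen's inequality over the permutation gives $\bar f(x)\ge f_{\|x\|_1/d}(0)$. Jensen's inequality over $X$ then gives $f_m(0)\le3/\alpha$.

Put $t=\alpha^2/4$. For $\|w\|\le1$,
$$f_{tm}(w)\le f_{tm}((1-t)w)+t\le(1-t)f(w)+tf_m(0)+t\le f(w)+\alpha.$$
Since $tm\ge1/\Lambda$, the flat alternative holds. The bound on the index follows by taking $\sigma=0$ in the sparse case, and $\sigma=1/\Lambda$ with $w=w^*$ in the flat case.

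For the converse, the global loss of every federation belongs to $\mathcal F$. Apply Theorem 1 with $\mu=\epsilon/\sqrt{8\ln(1/\delta)}$ and a value of $\sigma$ that attains $\Lambda_{\alpha/2}(\mathcal F)$ to within $1$. ∎

*Proof of Theorem 5.* Fix $F\in\mathcal F$. Lemma 2 gives $X$ in the unit ball, of cost at most $K$, with $\mathbb EF(X)\le F^*+3\alpha$.

Let $X'$ keep only the entries of $X$ of magnitude at most $K^{-1/2}$. This map commutes with $\mathcal G$, so $X'$ costs at most $K$. Also $\|X-X'\|_1\le\sqrt K$ and $\|X'\|_1/d\le d^{-1/2}$.

Put $A=C_0L\sqrt K$. Apply Theorem 2 to $X'$ with box radius $K^{-1/2}$, and then apply (2). It follows that $\mathbb EX$ is within distance $(2A/\sqrt d)^{1/2}$ of the $\ell_1$ ball of radius $3A$.

If $2A/\sqrt d\le\alpha^2$, project $\mathbb EX$ onto that ball. The projection has norm at most $1$ and loss at most $F^*+4\alpha$. Otherwise $\|w^*\|_1\le\sqrt d\le2A/\alpha^2$. In both cases
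$$S_{4\alpha}(\mathcal F)\le3A/\alpha^2\le C(1+n\epsilon)L^2/\alpha^4 .$$

For the upper bound, put $S=S_{\alpha/2}(\mathcal F)$. Apply Lemma 3 with $\mathcal W=\{\|w\|\le1,\ \|w\|_1\le S\}$, $R=0$, $\beta=1$ and $T=\lceil n^2\mu^2\rceil$. Take $\zeta$ to be a fixed minimizer of $F$ over $\mathcal W$. Since $\mathbb E\Phi(E)\le S\sqrt{2L}$, the accuracy is at most
$$\alpha/2+(3S\sqrt{2L}+1)/(n\mu).$$
Privacy follows as in Theorem 1. ∎

### A.5 Proof of Tightness

*Proof of Theorem 6.* Put $m=1/(BN^2)$, so that $m\sqrt d=N$. Let $\mathcal F$ be the convex hull of the losses
$$f_a(w)=\frac12(1-\langle a,w\rangle)_++\frac{(\|w\|_1-dm)_+}{2\sqrt d},\qquad a\in\{\pm d^{-1/2}\}^d.$$
Assumptions 1–3 hold, and $f_a^*=f_a(a)=0$.

*The index.* Suppose $(f_a)_\sigma(w)\le1/4$. Jensen's inequality gives $\langle a,w\rangle\ge1/2$, so $\|w\|_1\ge\sqrt d/2$. It also gives
$$d\sigma\le\mathbb E\|w+\sigma\xi\|_1\le dm+\sqrt d/2.$$
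By (1),
$$H_\sigma(w)\ge\frac{d/4}{dm+\sqrt d}\ge\frac1{8m}=\frac{BN^2}8 .$$

*The algorithm.* Choose a public uniformly random set $S$ of $k=N^4$ coordinates, so that $k/d=(NB)^{-2}$. For $v\in\mathbb R^S$, let $\tilde f_i(v)$ be the hinge part of $f_i$ evaluated at $NBv$, and let $\tilde F$ be the average of these losses. Since $\|NBa_S\|=1$, they are convex and $1$-Lipschitz, and $\tilde F_\sigma\le\tilde F+\sigma$.

Run Algorithm 1 on these losses with box radius $1/N$ and $\sigma=1/N$, and multiply its output by $NB$. The result lies in $\mathcal B$ and has $\ell_1$ norm at most $Bk=dm$. The second term of each $f_a$ therefore vanishes on it.

Let $w^\circ$ be $w^*$ with its entries of magnitude above $m$ set to zero. For every $a$,
$$|\langle a,w^*-w^\circ\rangle|\le\frac1{m\sqrt d}=\frac1N.$$
Use the comparison point $v^*=NBw^\circ_S$. It satisfies $\|v^*\|_\infty\le1/N$ and $\mathbb E_SH_{1/N}(v^*)\le N\,\mathbb E_S\|v^*\|^2\le N$.

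For each $a$, the quantity $\langle a,NBv^*\rangle=\frac dk\sum_{j\in S}a_jw^\circ_j$ has mean $\langle a,w^\circ\rangle$ and variance at most $1/k$. Therefore
$$\mathbb E_S\tilde F_{1/N}(v^*)\le F^*+\frac1N+\frac1{N^2}+\frac1N .$$
Theorem 1, in which now $\tau=O(\sqrt{\ln N})$, gives the stated accuracy. ∎
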